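\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\LARGE\bf Near-Tight Gradient Complexity of Two-Sided PL\\ Min-Max Problems with Bounded Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines, up to logarithmic factors, how many gradient evaluations are needed in high dimension to solve a min-max problem under the two-sided Polyak-{\L}ojasiewicz (PL) inequality, as a function of the coupling between the players. Let the objective have PL moduli $\mu_1,\mu_2$, block smoothness constants $L_1,L_2$, and mixed derivatives bounded by $c\le\sqrt{L_1L_2}$. Put $\kappa_i=L_i/\mu_i$ and $\rho=c/\sqrt{\mu_1\mu_2}$, with $\kappa_1\ge\kappa_2$. For large $\kappa_1$ and small $\varepsilon$, the worst-case cost of reducing the duality gap by a factor $\varepsilon$ is $(\kappa_1+\kappa_2\min\{\rho^2,\kappa_1\})\log(1/\varepsilon)$, up to powers of $\log\kappa_1$. The main result is the lower bound, which holds for all randomized first-order methods. It shows that conditioning and coupling multiply, and that for $\rho^2\le\kappa_1$ no method improves on two-timescale gradient descent-ascent by more than logarithmic factors. In particular, this limits every explicit discretization of a fixed-time convergent saddle-point dynamics.
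\end{abstract}

\section{Introduction}
This paper concerns the cost of solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\R^m}F(x,y)
\end{equation}
without convexity in $x$ or concavity in $y$. Problems of this kind arise in zero-sum games, robust estimation and adversarial learning \cite{razaviyayn}. A standard tractable class, introduced in \cite{yang2020}, consists of the functions that satisfy the Polyak-{\L}ojasiewicz (PL) inequality \cite{karimi} in each variable separately. Three numbers describe such a problem: the condition numbers $\kappa_1\ge\kappa_2$ of the players, and the coupling ratio $\rho$, which is the bound on the mixed derivatives divided by the geometric mean of the PL moduli.

The authors in \cite{garg} single out the mixed derivatives as the quantity that governs convergence in continuous time. Under a weak-coupling condition that implies $\rho<1/2$, they rescale the saddle-point dynamics (SPD) so that it reaches a saddle point in fixed time, in the sense of \cite{polyakov}. They also report that its Euler discretization is much faster than that of the nominal SPD in experiments. Without a restriction on the coupling, the SPD can cycle \cite{mourrat}. Since a flow can be traversed at any speed, these results leave open how much acceleration is possible when gradient evaluations are counted, and what price must be paid for the coupling.

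In discrete time, with one smoothness constant for all of $\nabla F$, alternating gradient descent-ascent needs $O(\kappa_1\kappa_2^2\log(1/\varepsilon))$ evaluations \cite{yang2020}. The authors in \cite{chen} reduce the leading factor to $\kappa_1\kappa_2$, up to logarithms, and ask for lower bounds. For $\kappa_1=\kappa_2=\kappa$, the recent work \cite{rankawat} gives a coupling-dependent upper bound with leading factor $\kappa^2+\kappa\rho^2$. The lower bounds that we know of in the literature are inherited from subclasses. PL minimization gives the factor $\kappa_1$ for deterministic methods \cite{yue}. Strongly-convex--strongly-concave problems have the optimal factor $(\kappa_1+\rho\sqrt{\kappa_1\kappa_2}+\rho^2)^{1/2}$ \cite{zhang2022,wang,podlipnova}, which is $O(\kappa_1)$ whenever $\rho^2\le\kappa_1\kappa_2$. The closest work is \cite{pan}. It proves a tight deterministic lower bound for finding a stationary point when only the maximizing player satisfies the PL inequality. Its hard instance need not be PL in $x$, and its coupling is allowed to be as large as its smoothness constant.

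This study shows that, for $\rho^2\le\kappa_1\kappa_2$ and in sufficiently high dimension, the correct factor up to logarithms is
\begin{equation}\label{eq:kappa}
\kappa_\rho\coloneqq\kappa_1+\kappa_2\min\{\rho^2,\kappa_1\}.
\end{equation}
The upper bound follows by keeping track of $\rho$ in the analysis of two known methods. The contribution is the lower bound, which holds for arbitrary randomized first-order methods. Thus an Euler discretization of the SPD with two step sizes is nearly optimal as long as $\rho^2\le\kappa_1$. At that coupling the problem is already as hard, up to logarithms, as it is at $\rho^2=\kappa_1\kappa_2$.

\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: The Euclidean norm is $\|\cdot\|$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, entrywise for vectors. The letter $C$ denotes an absolute constant that may change between occurrences, and $f\lesssim f'$ means $f\le Cf'$. A function is \emph{tame} if its value, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Hessian bounds for functions with Lipschitz gradient are understood almost everywhere. For problem \eqref{eq:problem}, let
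\[
g(x)=\max_yF(x,y),\qquad h(y)=\min_xF(x,y),\qquad V(x,y)=g(x)-h(y).
\]
The duality gap $V$ vanishes exactly at the saddle points, where the value of $F$ is denoted by $F^*$. Up to a factor of two, $V$ is the Lyapunov function of \cite{garg}.

\begin{Definition}[\textbf{Two-sided PL inequality} \cite{yang2020}]
A function $F\in C^1(\R^n\times\R^m,\R)$ is two-sided PL with moduli $\mu_1,\mu_2>0$ if the extrema defining $g$ and $h$ are attained and, at every point,
\[
\|\nabla_xF\|^2\ge2\mu_1(F-h),\qquad\|\nabla_yF\|^2\ge2\mu_2(g-F).
\]
\end{Definition}

\begin{Definition}[\textbf{First-order method}]
A first-order method with budget $q$ chooses $q$ points in turn, receives $F$ and $\nabla F$ at each, and then outputs a point. Every choice is a measurable function of the earlier answers and of a random seed. The output $(x,y)$ is $\varepsilon$-accurate if $V(x,y)\le\varepsilon V(0,0)$.
\end{Definition}

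The question addressed in this paper is the following.

\begin{Problem}
Given the PL moduli, the smoothness constant of each player and a bound on the coupling, find the smallest budget, independent of the dimension, with which a first-order method can guarantee an $\varepsilon$-accurate output with probability at least $1/2$.
\end{Problem}

The upper bound uses two known facts.

\begin{Lemma}[{\cite[Thm.~2]{karimi}, \cite[Lem.~A.5]{nouiehed}}]\label{lem:known}
Let $F$ be two-sided PL with Lipschitz gradient. For each $(x,y)$, some maximizer $\bar y$ of $F(x,\cdot)$ satisfies $\frac{\mu_2}{2}\|y-\bar y\|^2\le g(x)-F(x,y)$. Moreover, $g$ is differentiable, and $\nabla g(x)=\nabla_xF(x,\bar y)$ for every maximizer $\bar y$.
\end{Lemma}

The lower bound uses the robust zero-chains of \cite{carmon}, in a form where several coordinates may occupy the same position.

\begin{Definition}[\textbf{Robust chain}]\label{def:chain}
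Let each coordinate of $z$ carry a positive integer label. A function of $z$ is a robust chain if there is $\eta_0>0$ such that, for every $k\ge1$, its restriction to
\[
\mathcal N_k=\{z:\ |z_i|<\eta_0\text{ for every coordinate with label at least }k\}
\]
does not depend on the coordinates with label greater than $k$.
\end{Definition}

\section{Main results}
We first give the upper bound and then the lower bound. Both concern the following class.

\begin{Assumption}\label{ass}
The function $F$ is two-sided PL with moduli $\mu_1,\mu_2$ and has a saddle point. The gradient $\nabla_xF$ is $L_1$-Lipschitz in $x$ and $c$-Lipschitz in $y$. The gradient $\nabla_yF$ is $L_2$-Lipschitz in $y$ and $c$-Lipschitz in $x$. Here $L_i\ge\mu_i$ and $0\le c\le\sqrt{L_1L_2}$.
\end{Assumption}

\begin{Remark}
An $L$-Lipschitz gradient is covered by $L_1=L_2=c=L$. Put $\kappa_i=L_i/\mu_i$ and $\rho=c/\sqrt{\mu_1\mu_2}$. Passing to $F(x/\sqrt{\mu_1},y/\sqrt{\mu_2})$, and exchanging the players if necessary, we assume from now on that
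\[
\mu_1=\mu_2=1,\qquad L_1=\kappa_1\ge L_2=\kappa_2\ge1,\qquad c=\rho\le\sqrt{\kappa_1\kappa_2}.
\]
\end{Remark}

For $\rho^2\le\kappa_1$, consider alternating gradient descent-ascent \cite{yang2020}, which is an Euler discretization of the SPD with two timescales:
\begin{equation}\label{eq:gda}
y\leftarrow y+\frac1{\kappa_2}\nabla_yF(x,y),\qquad x\leftarrow x-\frac1{10\kappa_\rho}\nabla_xF(x,y).
\end{equation}
For $\rho^2>\kappa_1$, consider its smoothed version \cite{zhang2020,yang2022}. With $\Phi(x,y,z)=F(x,y)+\kappa_1\|x-z\|^2$ and a small absolute constant $\tau_0$, it reads
\begin{equation}\label{eq:sgda}
x\leftarrow x-\frac1{3\kappa_1}\nabla_x\Phi,\qquad y\leftarrow y+\frac1{40\kappa_2}\nabla_y\Phi,\qquad z\leftarrow z-\frac{\tau_0}{\kappa_1\kappa_2}\nabla_z\Phi.
\end{equation}
All variables start at zero, and the updates are made in the order shown.

\begin{Theorem}\label{thm:upper}
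Under Assumption~\ref{ass}, for $0<\varepsilon\le1/2$, the applicable method among \eqref{eq:gda} and \eqref{eq:sgda} produces an $\varepsilon$-accurate point with $O(\kappa_\rho\log(\kappa_1/\varepsilon))$ gradient evaluations.
\end{Theorem}

\begin{proof}
If $\nabla f$ is $L$-Lipschitz and $\tau\le1/(2L)$, then for every direction $\zeta$,
\begin{equation}\label{eq:descent}
f(x-\tau\zeta)-f(x)\le-\tfrac\tau2\|\nabla f\|^2-\tfrac\tau4\|\zeta\|^2+\tfrac\tau2\|\zeta-\nabla f\|^2.
\end{equation}
If $\zeta=\nabla\tilde f(x)$ and $\nabla\tilde f$ is also $L$-Lipschitz, this step lowers $\tilde f$ by at most $\frac54\tau\|\zeta\|^2$. Hence it changes $f+\frac14(f-\tilde f)$ by at most
\begin{equation}\label{eq:descent2}
\tfrac58\tau\big(\|\nabla\tilde f-\nabla f\|^2-\|\nabla f\|^2\big).
\end{equation}
Lemma~\ref{lem:known} and the PL inequalities show that $\nabla g$ is $(\kappa_1+\rho^2)$-Lipschitz and
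\[
\|\nabla g\|^2\ge2(g-F^*),\qquad\|\nabla_xF-\nabla g\|^2\le2\rho^2(g-F).
\]

For \eqref{eq:gda}, take $W=g-F^*+\frac14(g-F)$. The $y$-step multiplies $g-F$ by at most $1-1/\kappa_2$. By \eqref{eq:descent2}, the $x$-step changes $W$ by at most $(g-F)/(8\kappa_2)-(g-F^*)/(8\kappa_\rho)$. Thus $W$ contracts by the factor $1-1/(8\kappa_\rho)$. Also $W\le2V$ and $V\le g-F+\frac12\|\nabla_xF\|^2\lesssim\kappa_1W$, which proves the claim.

For \eqref{eq:sgda}, let $\hat F(y,z)=\min_x\Phi$ and $\hat g(z)=\min_x\{g(x)+\kappa_1\|x-z\|^2\}$. Both objectives are $\kappa_1$-strongly convex. Their minimizers $x(y,z)$ and $x(z)$ are $2$-Lipschitz in $z$, and the first is $(\rho/\kappa_1)$-Lipschitz in $y$. Define the nonnegative quantities
\[
E_1=\Phi-\hat F,\qquad E_2=\hat g-\hat F,\qquad E_3=\hat g-F^*,\qquad W=\tfrac14E_1+E_2+E_3.
\]
Strong convexity gives $\|x-x(y,z)\|^2\le2E_1/\kappa_1$ and $\|x(z)-x(y,z)\|^2\le2E_2/\kappa_1$. The gradient $\nabla_y\hat F=\nabla_yF(x(y,z),y)$ is $2\kappa_2$-Lipschitz in $y$, and $\nabla\hat g=2\kappa_1(z-x(z))=\nabla g(x(z))$. Therefore
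\begin{gather*}
\|\nabla_y\hat F\|^2\ge2E_2,\qquad\|\nabla_y\Phi-\nabla_y\hat F\|^2\le2\kappa_2E_1,\qquad\|\nabla\hat g\|^2\ge E_3,\\
\|\nabla_z\Phi-\nabla\hat g\|^2+\|\nabla_z\Phi-\nabla_zW\|^2\lesssim\kappa_1(E_1+E_2).
\end{gather*}
Let $W$ be the value before an iteration, and let $W'$ and $E_i$ be the values after its $x$-step. That step multiplies $\Phi-\hat F$ by at most $2/3$, so $E_1\le8(W-W')$. By \eqref{eq:descent2} with $f=-\hat F$ and $\tilde f=-\Phi$, the $y$-step changes $\frac14E_1+E_2$ by at most $E_1/32-E_2/(32\kappa_2)$, and it leaves $E_3$ unchanged. Since $\nabla_zW$ is $C\kappa_1$-Lipschitz in $z$, \eqref{eq:descent} shows that the $z$-step, of size $\tau=\tau_0/(\kappa_1\kappa_2)$, adds at most $-\tau E_3/8+C\tau_0(E_1+E_2)/\kappa_2$. For small $\tau_0$, the value after the iteration is thus at most
\[
W'+\tfrac1{16}E_1-\tfrac\tau8W'\le(1-\tfrac\tau8)W.
\]
Initially $z=x$, so $W\le3V$. At every point, smoothness gives $\|\nabla_x\Phi\|^2+\|\nabla_y\hat F\|^2+\|\nabla\hat g\|^2\lesssim\kappa_1W$. Hence $V\le\frac12\|\nabla F\|^2\lesssim\kappa_1W$, which completes the proof.
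\end{proof}

The main result is that Theorem~\ref{thm:upper} cannot be improved beyond logarithmic factors.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\kappa_1\ge\kappa_2\ge1$, $\kappa_1\ge C$, $0\le\rho\le\sqrt{\kappa_1\kappa_2}$ and $0<\varepsilon\le1/C$. Then there is a dimension $d$ such that, for every randomized first-order method with budget
\[
q<\frac1C\max\Big\{\kappa_1,\ \frac{\kappa_1+\kappa_2\min\{\rho^2,\kappa_1\}}{\log^7\kappa_1}\Big\}\log\frac1\varepsilon,
\]
some $F:\R^d\times\R^d\to\R$ satisfying Assumption~\ref{ass} with these parameters makes the output $\varepsilon$-accurate with probability less than $1/2$.
\end{Theorem}
\noindent Appendix~\ref{app:main} contains the proof. It uses two building blocks.

The first block is a chain whose gradient has nearly constant length. This matters because switching a function of $y$ on and off by means of $x$ creates a coupling proportional to its largest gradient, whereas the PL modulus depends on its smallest gradient.

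\begin{Lemma}[\textbf{Delay function}]\label{lem:delay}
For every integer $N\ge3$ there is $\phi:\R^N\to[0,\infty)$, nondecreasing in each coordinate, such that:
\begin{enumerate}
\item[(i)] $\|\nabla\phi\|\lesssim1$, and $\nabla\phi$ is $C\log N$-Lipschitz;
\item[(ii)] $\|\nabla\phi(\xi)\|\gtrsim1/\log N$ whenever $\min_l\xi_l\ge-1$;
\item[(iii)] $\phi$ is a robust chain when $\xi_l$ has label $l$;
\item[(iv)] $\phi(\xi)\le N$ if $\xi_N\le1/2$, and $\partial_l\phi(\xi)=0$ if $\xi_l>4\phi(\xi)+2$.
\end{enumerate}
\end{Lemma}
\noindent See Appendix~\ref{app:delay} for the proof.

The second block is a bounded, smooth version of the game of naming the larger number. Until the last coordinate is reached, a player who is not clearly winning has a gradient of constant size. The terms $Bu_-$ and $Bv_-$ below will be supplied by a penalty on negative coordinates.

\begin{Lemma}[\textbf{Relay game}]\label{lem:relay}
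There is an absolute constant $B\ge1$ such that, for every integer $T\ge1$, some tame function $R:\R^{T+1}\times\R^T\to[-B,B]$ of $(u,v)$ satisfies:
\begin{enumerate}
\item[(i)] if $R\le1$, then $\|(Bv_-+\nabla_vR)_+\|\ge1/B$;
\item[(ii)] if $R\ge-1$ and $u_{T+1}\le1$, then $\|(Bu_--\nabla_uR)_+\|\ge1/B$;
\item[(iii)] $R$ is a robust chain when $u_k$ and $v_k$ have label $k$;
\item[(iv)] the derivative of $R$ in any coordinate vanishes when that coordinate exceeds $4$.
\end{enumerate}
\end{Lemma}
\noindent See Appendix~\ref{app:relay} for the proof.

\begin{Remark}
The blocks are combined as follows. The minimizing player must make $K\approx\min\{\rho^2,\kappa_1\}$ steps of progress, each worth $1/K$. A step stays hidden until the opponent has traversed a delay function of length $N\approx\kappa_2$. Inserting a chain of one player into each link of a chain of the other is the idea of \cite{li2021,pan}, and \cite{pan} also uses a penalty on negative coordinates.

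The two-sided inequality creates two further obstacles. First, the minimizing player must have a gradient of constant size even while the next step is hidden. We supply it through a ladder of relay games with weights $1/K,2/K,\dots,1$, where a win on one rung activates the next. Second, a method can ascend on $h$ instead of descending on $g$, and it then moves $y$ only $O(\kappa_2+\rho^2)$ times per halving of the error. The primal chain therefore cannot be the only route to the solution. We obstruct the dual route by a mirror image of the construction, and join the two ladders at their rung of weight one.
\end{Remark}

\section{Case studies}
We illustrate the two theorems analytically in two settings.

The first is the balanced case $L_1=L_2=L$, $\mu_1=\mu_2=\mu$, with $\kappa=L/\mu$. Table~\ref{tab} lists the factor multiplying $\log(1/\varepsilon)$. The full cost $\kappa^2$ appears already at $c=\sqrt{\mu L}$, where the mixed derivatives are smaller than $L$ by the factor $\sqrt\kappa$. In minimization, replacing strong convexity by the PL inequality squares the cost, from $\sqrt\kappa$ to $\kappa$. At $c=\sqrt{\mu L}$ the same replacement raises the min-max cost from $\kappa^{3/4}$ to $\kappa^2$, which is polynomially more than the square.

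\begin{table}[h]
\centering
\caption{Leading factors for $\kappa_1=\kappa_2=\kappa$, up to logarithms.}\label{tab}
\begin{tabular}{lccc}
\hline
&$\rho\le1$&$1\le\rho\le\sqrt\kappa$&$\sqrt\kappa\le\rho\le\kappa$\\
\hline
Strongly-convex--strongly-concave, optimal \cite{wang,podlipnova}&$\sqrt\kappa$&$\sqrt{\kappa\rho}$&$\sqrt{\kappa\rho}$\\
Two-sided PL, deterministic lower bound from \cite{yue}&$\kappa$&$\kappa$&$\kappa$\\
Two-sided PL, best upper bound in \cite{chen,rankawat}&$\kappa^2$&$\kappa^2$&$\kappa^2$\\
Two-sided PL, Theorems \ref{thm:upper} and \ref{thm:lower}&$\kappa$&$\kappa\rho^2$&$\kappa^2$\\
\hline
\end{tabular}
\end{table}

The second setting is the fixed-time SPD of \cite{garg}, which multiplies the field $(-\nabla_xF,\nabla_yF)$ by a function of $\|\nabla F\|$. Every explicit discretization of it is a first-order method. This remains true with adaptive steps, separate timescales, momentum or injected noise. By Theorem~\ref{thm:lower}, when $\rho^2\le\kappa_1$, none of these has a dimension-free worst-case guarantee better than that of \eqref{eq:gda} by more than logarithmic factors. This is consistent with the gains observed in \cite{garg} on particular problems. It shows that a proof of polynomial gains must use more than Assumption~\ref{ass}.

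\section{Conclusions}
For two-sided PL min-max problems with coupling $c\le\sqrt{L_1L_2}$, we determined the dimension-free gradient complexity up to logarithmic factors, for deterministic and randomized methods alike. The smaller condition number is multiplied by $\rho^2$ until $\rho^2$ reaches the larger one, and the cost then stays level throughout this range. The exact logarithmic factors, the range $c>\sqrt{L_1L_2}$ and the complexity in a fixed dimension are not settled here.

\appendices

\section{Proof of Lemma \ref{lem:delay}}\label{app:delay}
\begin{proof}
We start from the minimum of shifted coordinates, as in \cite{nemirovski}, and smooth it locally, in the spirit of \cite{guzman}. The tail norms $\nu_k$ below are added to obtain (ii). With $\omega(t)=\log(1+e^t)$ and $b=1+1/\log N\in(1,2)$, put
\[
\nu_k=\Big(1+\sum_{l\ge k}(\xi_l-1)_+^2\Big)^{1/2},\qquad\tau_k=3k+\omega(\xi_k)+\nu_k,\qquad
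4\phi=\min_\pi\Big\{\sum_k\pi_k\tau_k+\tfrac12\|\pi\|_b^2\Big\},
\]
where $\pi$ ranges over probability vectors. Then $\min_k\tau_k\le4\phi\le\min_k\tau_k+\frac12$.

The function $\frac12\|\cdot\|_b^2$ is $(b-1)$-strongly convex in $\|\cdot\|_b$ \cite{ball}, and $\|\cdot\|_1\le e\|\cdot\|_b$ on $\R^N$. So the minimizer $\pi$ is unique, and it is $e^2\log N$-Lipschitz in $\tau$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. We have $4\nabla\phi=\sum_k\pi_k\nabla\tau_k$, where each $\nabla\tau_k$ is nonnegative, bounded and $C$-Lipschitz. This gives monotonicity and (i).

Call $k$ \emph{active} if $\pi_k>0$. The partial derivatives of $\frac12\|\pi\|_b^2$ lie in $[0,1]$, so an active $k$ satisfies $\tau_k\le\min_l\tau_l+1$. If $|\xi_l|<1/2$ for all $l\ge k$, then $\tau_k\le3k+2$ and $\tau_l\ge3k+4$ for $l>k$. Thus no $l>k$ is active, and $\partial_l\phi=0$ for $l>k$. This is (iii). If $\xi_N\le1/2$, then $4\phi\le3N+5/2\le4N$. If $\partial_l\phi\ne0$, some $k\le l$ is active, and $4\phi\ge\tau_k-1\ge\xi_l-2$. This is (iv).

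For (ii), note that $1\le\nu_k\le\tau_k-3k\le4\nu_k$. Hence at most three active indices have $\nu_k\le2$. If they carry half of the weight, one of them has $\pi_k\ge1/6$, and $4\partial_k\phi\ge\omega'(-1)/6$.

Otherwise, the active indices with $\nu_k>2$ carry half of the weight. Any two active indices satisfy $\nu_k\le\tau_l+1\le8N\nu_l$. So for some $i\ge1$, those with $2^i<\nu_k\le2^{i+1}$ carry weight $\gtrsim1/\log N$. Let $k_0$ be the smallest of them. Define $\zeta_l=(\xi_l-1)_+/\nu_{k_0}$ for $l\ge k_0$, and $\zeta_l=0$ otherwise. Then $\zeta\ge0$ and $\|\zeta\|\le1$, and every $k$ in this group satisfies
\[
\langle\nabla\tau_k,\zeta\rangle\ge\frac{\nu_k^2-1}{\nu_k\nu_{k_0}}\ge\frac38.
\]
The other indices contribute nonnegative terms to $\langle\nabla\phi,\zeta\rangle$, and (ii) follows.
\end{proof}

\section{Proof of Lemma \ref{lem:relay}}\label{app:relay}
For this appendix and the next, fix three smooth nondecreasing functions on $\R$:
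\begin{itemize}
\item $\chi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$;
\item $r$ takes values in $[0,1]$, has $r'\ge1/10$ on $[-1,2]$, and has $r'=0$ outside $[-2,3]$;
\item $\varsigma$ is the identity on $(-\infty,3]$, is constant on $[4,\infty)$, and has $\varsigma'\le1$.
\end{itemize}

\begin{proof}
Let $z_k=(u_k,v_k)$ for $1\le k\le T$, let $z_0=(1,0)$, and let $\psi(z)=z/\sqrt{1+\|z\|^2}$. Define
\[
n_k=\Big(\|z_k\|^2+\tfrac1{10}\|\psi(z_{k-1})\|^2\Big)^{1/2},\qquad q_k=(v_k-u_k)n_k,\qquad m_k=\sum_{l=k}^T\|z_l\|^2,\qquad A=\sum_{k=1}^Te^{-m_k}q_k.
\]

\emph{Step 1: $A$ is tame.} Comparison with $\int_0^\infty e^{-m/2}dm$ gives $\sum_ke^{-m_k/2}\|z_k\|^2\le2$. Also $e^{-m_k/2}\|\psi(z_{k-1})\|^2\lesssim e^{-m_k/2}-e^{-m_{k-1}/2}$, which telescopes. Thus
\begin{equation}\label{eq:mass}
\sum_ke^{-m_k/2}n_k^2\lesssim1.
\end{equation}
As a function of $(z_k,\psi(z_{k-1}))$, the term $q_k$ is positively $2$-homogeneous and smooth away from the origin, so its gradient is Lipschitz. We have $|q_k|\le\sqrt2n_k^2$ and $n_k^2\le m_k+1$. Along a unit direction $(\zeta_k)$, with $\bar\zeta_k=\|\zeta_k\|+\|\zeta_{k-1}\|$, the directional derivatives satisfy
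\begin{equation}\label{eq:dirder}
|Dq_k|\lesssim n_k\bar\zeta_k,\qquad|D^2q_k|\lesssim(1+n_k)\bar\zeta_k^2,\qquad|Dm_k|\lesssim\sqrt{m_k},\qquad|D^2m_k|\lesssim1.
\end{equation}
The product rule gives the bound $Ce^{-m_k/2}(n_k^2+\bar\zeta_k^2)$ for $e^{-m_k}q_k$ and its first two directional derivatives. Summing and using \eqref{eq:mass} proves that $A$ is tame.

\emph{Step 2: gradients in the tail.} Let $A_k$ be the sum of the first $k$ terms of $A$, and let $q_{T+1}=m_{T+1}=0$. Then
\[
\partial_{u_k}A=e^{-m_k}\partial_{u_k}q_k+e^{-m_{k+1}}\partial_{u_k}q_{k+1}-2u_kA_k.
\]
Here $\partial_{u_k}q_k=-n_k+(v_k-u_k)u_k/n_k\le-\frac34n_k$ and $|\partial_{u_k}q_{k+1}|\le\frac{\sqrt2}{10}|u_k|$. Call $k\in\{1,\dots,T\}$ a \emph{tail index} if $m_k\le0.01$. For such $k$, we have $|A-A_k|\le1.1\sqrt2\,m_k\le0.02$. If $A\ge-0.02$, it follows that
\begin{equation}\label{eq:tail}
-\partial_{u_k}A\ge(0.74-0.15-0.08)n_k-C(u_k)_-\ge\tfrac12n_k-C(u_k)_-.
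\end{equation}
Exchanging $u_k$ and $v_k$ for all $k$ changes the sign of $A$. So if $A\le0.02$, then $\partial_{v_k}A\ge\frac12n_k-C(v_k)_-$ at every tail index.

If $\|z_T\|^2\le0.01$, there is a smallest tail index $k_0$, and $m_{k_0}+\|z_{k_0-1}\|^2>0.01$. Consequently
\begin{equation}\label{eq:tailmass}
\sum_{k\ge k_0}n_k^2\ge m_{k_0}+\tfrac1{10}\|\psi(z_{k_0-1})\|^2\gtrsim1.
\end{equation}

\emph{Step 3: the end of the game.} Put
\[
R=100A+(100\sup|A|+2)\,\chi(100\|z_T\|^2)+\|\psi(z_T)\|^2\big(1-r(u_{T+1})\big).
\]
This function is tame. We check (i) and (ii), for large $B$, with the thresholds $\pm3/2$ in place of $\pm1$.

If $R\le3/2$, then $\|z_T\|^2<0.01$ and $A\le0.02$. The last two terms of $R$ have $v_T$-derivative at least $-C(v_T)_-$. So Step 2 gives (i).

Now let $R\ge-3/2$ and $u_{T+1}\le1$. If $\|z_T\|^2\ge0.005$, then $(u_{T+1})_--\partial_{u_{T+1}}R\gtrsim1$. Otherwise, the middle term of $R$ vanishes locally and $A\ge-0.02$. The last term has $u_T$-derivative at most $2n_T$. So \eqref{eq:tail} and \eqref{eq:tailmass} give (ii).

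\emph{Step 4: two modifications.} For small $\eta>0$, multiply $q_k$ by $\chi(n_k/\eta)$, each summand $\|z_l\|^2$ of $m_k$ by $\chi(\|z_l\|/\eta)$, and the last term of $R$ by $\chi(\|z_T\|/\eta)$. Each cutoff multiplies a function that vanishes to second order. The bounds \eqref{eq:dirder} therefore persist, and $m_k$ changes by at most $T\eta^2$, so $R$ remains tame. For fixed $T$, both $R$ and $\nabla R$ change uniformly by $O(\eta)$. Hence (i) and (ii) hold for small $\eta$, after doubling $B$. If $\|z_l\|\le\eta/4$ for all $l\ge k$, where $k\le T$, every term involving a label greater than $k$ now vanishes. This gives (iii).

Finally, apply $\varsigma$ to every coordinate before evaluating $R$. This gives (iv) and preserves tameness and (iii). It also preserves (i) and (ii), since their proofs used only derivatives in coordinates with value at most $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:main}
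Fix $K=2^J$ and $K'=2^{J'}$ with integers $J,J'\ge1$, and integers $N,N'\ge3$. Put
\[
T=\min\{KN,K'N'\},\qquad\ell=\log\max\{N,N'\},\qquad\Lambda=C_0(K+N'\ell),\qquad\Lambda'=C_0(K'+N\ell),
\]
where $C_0$ is a large absolute constant. We build one stage that takes $T$ queries to traverse, stack such stages, rotate the result at random, and then choose the parameters.

\subsection{One stage}
A stage is a function $G(x,y,t,t')$ with two switches $t,t'\in[0,3]$. It has two halves. The first half uses the following disjoint blocks of coordinates, where $0\le j\le J$ and $1\le k\le K$:
\begin{align*}
\text{blocks of }x:&\quad2^{-j}u^j\in\R^{T+1},\qquad K^{-1}p\in\R^K,\qquad w\in\R;\\
\text{blocks of }y:&\quad2^{-j/2}v^j\in\R^T,\qquad(N\sqrt K)^{-1}\xi^k\in\R^N.
\end{align*}
Thus $u^j$, for example, is $2^j$ times a block of $x$. Let $R_j=R(u^j,v^j)$, $e_k=\phi(\xi^k)/N\ge0$ and $p_0=2$. Define the progress $P$, the unmet demand $Q$ and the mask $Z$ by
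\begin{gather*}
P=\sum_{k=1}^K\chi(p_{k-1}-1)\,r(p_k),\qquad Q=\sum_{k=1}^K\delta_k,\quad\delta_k=\big(3\chi(p_{k-1})-e_k\big)_+^2,\\
Z=\sum_{k=1}^K\chi(p_{k-1}-1)\big(1-r(p_k)\big)\big(1-\chi(e_k-1)\big).
\end{gather*}
The form of $P$ follows \cite{carmon}. The $k$th term of $Z$ and its gradient vanish unless $\delta_k\ge1$, so $Z\le Q$. The $k$th term of $P+Z$ is
\begin{equation}\label{eq:mask}
\chi(p_{k-1}-1)\big[1-\chi(e_k-1)(1-r(p_k))\big].
\end{equation}
It is nondecreasing in $p$, and it does not depend on $p_k$ when $e_k\le1$.

The ladder is defined by $\theta_J=\chi(Q)$, by $\theta_j=\chi(-R_{j+1})$ for $j<J$, and by
\[
D_0=\big((1+B)\theta_0-R_0\big)_+^2,\qquad D_j=(1+B\theta_j-R_j)_+^2\quad(j\ge1).
\]
With $H=2(1+2B)^2+20$ and $\beta=\chi(t-2)$, the total deficit is
\[
\Delta=\sum_{j=0}^J2^{-j}D_j+\frac{Q+\beta Z}{K}+2H(R_0)_-^2.
\]
Its first two terms add up to at most $H-10$. In particular $\Delta\le s_0^2$, where $s_0=(H+2HB^2)^{1/2}$.

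The coordinate $w$ is an exit, which opens when one of the chains ends. Put
\[
\gamma=\chi\Big(\chi(p_K)+\sum_{j=0}^J\chi(u^j_{T+1})\Big),\qquad\Omega(\tau)=\int_0^\tau\chi(K\sigma)\chi(H+2-\sigma)\,d\sigma.
\]
Note that $0\le\Omega(\tau)\le\min\{\tau_+,H+2\}$, that $\Omega$ has slope one on $[1/K,H+1]$, and that $\Omega(H+1)\ge H$. With $w'$ denoting the exit of the second half, set
\begin{gather*}
\bar a=H\chi(t')-\beta\Big(\frac PK+\Omega\big(w+\tfrac{3\gamma}K\big)\Big),\qquad s=s_0\big(\chi(w')+1-\chi(t-1)\big),\\
\Pi=(\sqrt\Delta-s)_+^2,\qquad a=\bar a-\Pi.
\end{gather*}

The second half is marked by primes. It is obtained by exchanging $(x,K,N,t,w)$ with $(y,K',N',t',w')$. It uses new blocks, with one exception: we set $R_0'=-R_0$ and omit $j=0$ from $\gamma'$. Thus $\bar a$ does not depend on $y$, and $\bar a'$ does not depend on $x$. The stage and its penalized version are
\begin{equation}\label{eq:stage}
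G=\big[a_+^2-H^2\chi(t')^2\big]-\big[(a')_+^2-H^2\chi(t)^2\big],\qquad\hat G=G+\Lambda\Psi(x)-\Lambda'\Psi(y).
\end{equation}
Here $\Psi(z)=\sum_i(z_i+\eta)_-^2$, and $\eta>0$ is sufficiently small in terms of $K,K',N,N'$.

If $t=0$, then $\beta=\Pi=0$ and $a'\le0$, so both brackets vanish. By symmetry,
\begin{equation}\label{eq:off}
G=0\quad\text{if }t=0\text{ or }t'=0.
\end{equation}
If $t'\ge1$ and $w\le2$, then $\bar a\ge H-5$. Also $\Pi\le H-10$ if $R_0\ge0$, and $\Pi=0$ if $w'\ge1$. Hence
\begin{equation}\label{eq:margin}
a\ge1\quad\text{if }t'\ge1,\ w\le2,\text{ and either }R_0\ge0\text{ or }w'\ge1.
\end{equation}
Let $\underline G(y,t')=H^2-H^2\chi(t')^2-(\bar a')_+^2$, with $\bar a'$ evaluated at $t=3$. This function is bounded, and $\underline G(y,0)=0$. For $t=3$,
\begin{equation}\label{eq:gap}
a_+^2\le G-\underline G=a_+^2+(\bar a')_+^2-(a')_+^2\le a_+^2+2H\Pi'.
\end{equation}

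\begin{Lemma}\label{lem:stage}
The following statements hold, and so do their mirror images for the other player.
\begin{enumerate}
\item[(a)] $|G|+|\partial_tG|+|\partial_{t'}G|\lesssim1$, and $\nabla G$ is bounded. With respect to the two groups of variables $(x,t)$ and $(y,t')$, the diagonal blocks of the Hessian of $G$ have norms $\lesssim K+N'\ell$ and $\lesssim K'+N\ell$. The mixed block has norm $\lesssim\sqrt{K+K'}$.
\item[(b)] If $t=3$, then $\|\nabla_x\hat G\|\gtrsim a_+$.
\item[(c)] If $R_0\ge0$, then $\|\nabla_y\hat G\|^2\gtrsim\ell^{-2}a_+^2\Pi$.
\item[(d)] If $t=3$, then $\|\nabla_x\hat G\|^2\gtrsim\ell^{-2}(G-\underline G)$.
\item[(e)] Uniformly in $(t,t')$, $\hat G$ is a robust chain for labels in $\{1,\dots,T\}$, with $w$ and $w'$ having label $T$. The derivative of $G$ in any coordinate of $(x,y)$ vanishes when that coordinate exceeds a fixed bound.
\end{enumerate}
\end{Lemma}

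\begin{proof}
(a) It suffices to treat the first bracket in \eqref{eq:stage}. At first, regard the $e_k\ge0$ as independent variables. Use the coordinates $(X,Y,t,t')$, where $X=\sqrt Kx$, and where $Y$ is $y$ with the block of $\xi^k$ replaced by $e_k/\sqrt K$.

Each $D_j$ is the squared positive part of a tame function of its arguments. These arguments are $(u^j,v^j,u^{j+1},v^{j+1})$ for $j<J$, and $(u^J,v^J,p,e)$ for $j=J$. In the latter case we use $\|\nabla Q\|^2\lesssim Q$ and $\|\nabla^2Q\|\lesssim1$ in the variables $(p,e)$. The arguments of $D_j$ are a linear function of $(X,Y)$ of norm $\lesssim2^{j/2}$, and $(p,e)$ is one of norm $\sqrt K$.

Regard $\Delta$ as the sum of the terms $2^{-j}D_j$, the $K$ terms of $(Q+\beta Z)/K$, and $2H(R_0)_-^2$. In $(X,Y)$, each summand has bounded Hessian, and its squared gradient is at most $C$ times its value. Each coordinate enters $O(1)$ summands. The switch $t$ enters only through $\beta Z/K$, where $Z/K$ is tame and at most $\Delta$. Therefore $\Delta$ is tame and $\|\nabla\Delta\|^2\lesssim\Delta$.

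It follows that $\sqrt\Delta$ is $C$-Lipschitz, with Hessian $\lesssim1/\sqrt\Delta$ where $\Delta>0$. Since $(\sqrt\Delta-s)_+\le\sqrt\Delta$, the Hessian of $\Pi$ is bounded there. The bounds $0\le\Pi\le\Delta$ and $\|\nabla\Pi\|\lesssim\sqrt\Delta$ extend the Lipschitz bound on $\nabla\Pi$ across $\{\Delta=0\}$. So $\Pi$ is tame.

The function $P/K$ is tame as well. The argument $w+3\gamma/K$ has gradient $\lesssim K^{-1/2}$ and bounded Hessian, because $\sum_j4^j\lesssim K^2$. The second derivative of $\Omega$ is $O(K)$. So $\bar a$ is tame, and hence so is the bracket.

Now substitute $e_k/\sqrt K=\phi(\xi^k)/(N\sqrt K)$. As a function of its block of $y$, this has bounded gradient and Hessian $\lesssim N\sqrt K\ell$. The derivative of the bracket in $e_k/\sqrt K$ is $O(K^{-1/2})$, and the blocks are disjoint. Returning from $X$ to $x$, the three Hessian blocks of the bracket are $O(K)$, $O(N\ell)$ and $O(\sqrt K)$. This proves (a).

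For (b) and (c) we record the signs. The function $G$ is nonincreasing in $w$, $p_k$ and $\gamma$, and nondecreasing in $e_k$ and $R_j$. For $w$ and $R_0$, this includes their effect on the second half. Let $\vartheta=(1-s/\sqrt\Delta)_+$, with $\vartheta=0$ if $\Delta=0$. Then $\Pi=\vartheta^2\Delta$, and $\nabla\Pi=\vartheta\nabla\Delta$ at fixed $s$. The derivatives $\lambda_j=\partial G/\partial R_j$ satisfy
\begin{equation}\label{eq:lambda}
4a_+\vartheta\,2^{-j}\sqrt{D_j}\le\lambda_j\lesssim2^{-j}.
\end{equation}
For large $C_0$ we have $2\Lambda\ge B4^j\lambda_j$. So the part of $-\nabla_x\hat G$ in the block of $u^j$ is entrywise at least
\[
2^j\lambda_j\big[B(u^j+2^j\eta)_--\nabla_uR(u^j,v^j)\big].
\]
Similarly, the part of $\nabla_y\hat G$ in the block of $v^j$ is at least $2^{j/2}\lambda_j[B(v^j+2^{j/2}\eta)_-+\nabla_vR(u^j,v^j)]$. Since $\eta$ is small, Lemma~\ref{lem:relay} and \eqref{eq:lambda} show that the norms of these parts are
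\begin{align}
&\gtrsim a_+\vartheta\sqrt{D_j}&&\text{in the block of }u^j,\text{ if }R_j\ge-1\text{ and }u^j_{T+1}\le1,\label{eq:ugrad}\\
&\gtrsim a_+\vartheta\sqrt{2^{-j}D_j}&&\text{in the block of }v^j,\text{ if }R_j\le1.\label{eq:vgrad}
\end{align}
The mirror image of \eqref{eq:ugrad} for $j=0$ follows from Lemma~\ref{lem:relay}(i) in the block of $v^0$, and needs no condition on a last coordinate. We use \eqref{eq:vgrad} only for $j\ge1$. The rest of the proof is therefore symmetric in the players.

(b) Assume $a>0$, and recall that $a\le H$ and $\beta=1$. If $w<-1/K$ or some $p_k<-1$, the penalty gives a derivative at most $-1$ in that coordinate of $x$, and $G$ contributes with the same sign. So assume $w\ge-1/K$ and $p_k\ge-1$ for all $k$.

Suppose $\gamma=1$. Then $w+3\gamma/K\ge1/K$, and $a>0$ forces $w+3\gamma/K<H+1$. Thus $\partial_w\hat G\le-2a$.

Suppose $\gamma<1$. Then $p_K<1$, and $u^j_{T+1}<1$ for all $j$. Let $k$ be the first index with $p_k<2$, so that $p_{k-1}\ge2$. By \eqref{eq:mask},
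\[
-K\partial_{p_k}a\ge(1-\vartheta)\partial_{p_k}P+\vartheta\,\partial_{p_k}(P+Z)\ge\tfrac1{10}\big[1-\vartheta+\vartheta\chi(e_k-1)\big].
\]
This proves (b) if $\vartheta\le3/4$ or $e_k\ge2$. In the remaining case $\delta_k\ge1$, so $\theta_J=1$. Moreover $\vartheta^2\Delta=\Pi<H$ gives $\Delta<2H$, and hence $R_0>-1$. Let $j$ be the largest index with $R_j>-1$. Then $\theta_j=1$ and $D_j\ge1$, so \eqref{eq:ugrad} proves (b).

(c) We have $\partial G/\partial e_k\ge4a_+\vartheta\sqrt{\delta_k}/K$. If all entries of $\xi^k$ are at least $-1$, Lemma~\ref{lem:delay}(ii) shows that the part of $\nabla_y\hat G$ in its block has norm $\gtrsim\ell^{-1}a_+\vartheta\sqrt{\delta_k/K}$. Otherwise the penalty gives an entry at least $K^{-1/2}$, and the same bound holds. All contributions in this block are nonnegative, so none cancel. Together with \eqref{eq:vgrad},
\[
\|\nabla_y\hat G\|^2\gtrsim\ell^{-2}a_+^2\vartheta^2\Sigma,\qquad\Sigma=\frac QK+\sum_{j\ge1:\,R_j\le1}2^{-j}D_j.
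\]
It remains to show $\Delta\lesssim\Sigma$. We have $Z\le Q$ and $(R_0)_-=0$. A positive $D_j$ that is missing from $\Sigma$ has $\theta_j>0$. If $j=J$, this gives $Q\ge1/2$. If $j<J$, it gives $R_{j+1}<0$, so $D_{j+1}\ge1$ and $D_{j+1}$ occurs in $\Sigma$. Since $D_j\lesssim1$, each missing term is at most $C$ times a term of $\Sigma$, and no term of $\Sigma$ is used twice.

(d) If $\Pi'=0$, use (b) and \eqref{eq:gap}. Otherwise $s'<s_0$, which forces $w<1$ and $t'>1$. If $R_0\ge0$ or $w'\ge1$, then $a\ge1$ by \eqref{eq:margin}, and (b) suffices because $G-\underline G\lesssim1$. In the remaining case $R_0'>0$ and $w'<1$. The mirror images of \eqref{eq:margin} and (c) give $a'\ge1$ and $\|\nabla_x\hat G\|^2\gtrsim\ell^{-2}\Pi'$. Combine this with (b) and \eqref{eq:gap}.

(e) Give $u^j_k$ and $v^j_k$ the label $k$, give $\xi^k_l$ the label $(k-1)(N+1)+l$, give $p_k$ the label $k(N+1)$, and give $w$ the label $T$. Label the second half in the same way, and replace all labels above $T$ by $T$. Only the sets $\mathcal N_i$ with $i<T$ need to be checked. Take $\eta_0\le\eta$ small, so that the penalty vanishes in all coordinates with label at least $i$.

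On $\mathcal N_i$ we have $\gamma=\chi(w')=0$ and $\Omega(w)=0$. If $\beta>0$, then $s=0$ and $\Pi=\Delta$. If $\beta=0$, then $a$ involves neither $P$ nor $Z$. In both cases $a$ is a function of the switches, the $R_j$, $Q$ and $P+Z$. The $R_j$ are robust chains. For the $k$th terms of $Q$ and $P+Z$ there are three cases.
\begin{itemize}
\item If $p_k$ has label at most $i$, they involve no label above $i$.
\item If $k\ge2$ and $p_{k-1}$ has label at least $i$, they vanish.
\item Otherwise $i$ is the label of an entry of $\xi^k$. By Lemma~\ref{lem:delay}, $e_k\le1$ and $e_k$ does not depend on labels above $i$. By \eqref{eq:mask}, the terms do not depend on $p_k$.
\end{itemize}
Thus $\hat G$ is a robust chain.

The last assertion holds for $p_k$ and $w$ by the definitions, and for the relay coordinates by Lemma~\ref{lem:relay}(iv). If $\xi^k_l>12N+2$, then either $\partial_l\phi=0$ or $e_k>3$, and in the latter case $\partial G/\partial e_k=0$.
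\end{proof}

\subsection{Stacking the stages}
Let $\alpha>0$ be a small absolute constant and $S\ge1$ an integer. Take copies $(x_i,y_i)$ of the stage variables for $0\le i\le S$, with exits $w_i,w_i'$. The new variables are $x=(\alpha^ix_i)_i$ and $y=(\alpha^iy_i)_i$. Define
\[
t_0=3,\qquad t_{i+1}=3\chi(t_i-2)\chi(w_i-1),
\]
and define $t_i'$ from the $w_i'$ in the same way. Put
\[
F(x,y)=\sum_{i=0}^S\alpha^{2i}\hat G(x_i,y_i,t_i,t_i')=F_0(x,y)+\Lambda\bar\Psi(x)-\Lambda'\bar\Psi(y),
\]
where $F_0$ collects the terms $G$, and $\bar\Psi(x)=\sum_i\alpha^{2i}\Psi(x_i)$. Note that $\|\nabla\bar\Psi\|^2=4\bar\Psi$.

\emph{Smoothness.} By induction, $|\partial t_i/\partial w_l|\le C^{i-l}$ and $|\partial^2t_i/\partial w_l\partial w_k|\le C^{2i-l-k}$ for $l,k<i$. For small $\alpha$, the map $x\mapsto(\alpha^it_i)_i$ therefore has bounded Jacobian. The additional Hessian term $\sum_i\alpha^{2i}\partial_tG\,\nabla^2t_i$ has entries $O(2^{-|l-k|})$ in the exit coordinates, so its norm is bounded too. The same holds for the $t_i'$. Since $t_i$ depends only on $x$ and $t_i'$ only on $y$, the Hessian bounds of Lemma~\ref{lem:stage}(a) pass to $F_0$. We choose $C_0$ so that $\nabla_xF_0$ is $\Lambda$-Lipschitz in $x$ and $\nabla_yF_0$ is $\Lambda'$-Lipschitz in $y$.

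\emph{The PL inequality.} Fix $y$, and let $I$ be the last index with $t_I'>0$. Then $t_i'>2$ and $w_i'>1$ for all $i<I$. Define
\[
\Gamma(x,y)=\sum_{i=0}^S\alpha^{2i}\big[G(x_i,y_i,t_i,t_i')-\underline G(y_i,t_i')\big].
\]
This differs from $F_0$ by a function of $y$. By \eqref{eq:off}, its terms with $i>I$ vanish for all $x$. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma\ge0\qquad\text{and}\qquad\|\nabla_xF\|^2\gtrsim\ell^{-2}\Gamma.
\end{equation}
If $w_i\ge2$ for all $i<I$, then $t_i=3$ and $\nabla t_i=0$ for all $i\le I$. The claim follows by summing \eqref{eq:gap} and Lemma~\ref{lem:stage}(d) over these stages.

Otherwise, let $l<I$ be the first index with $w_l<2$. Then $t_i=3$ and $\nabla t_i=0$ for $i\le l$. The later switches depend on the stages before $l$ only through $t_l$, so those stages are handled as above. In stage $l$, \eqref{eq:margin} gives $a\ge1$. By \eqref{eq:gap}, its term in $\Gamma$ lies between $\alpha^{2l}$ and $C\alpha^{2l}$, while the later terms total $O(\alpha^{2l+2})$. The part of $\nabla_xF$ in stage $l$ is
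\[
\alpha^l\nabla_x\hat G(x_l,y_l,3,t_l')+O\Big(\sum_{i>l}\alpha^{2i-l}C^{i-l}\Big).
\]
For small $\alpha$, its norm is $\gtrsim\alpha^l$ by Lemma~\ref{lem:stage}(b). The constants here do not depend on $C_0$ once $C_0$ is large. This proves \eqref{eq:Gamma}, and it also shows that in this case
\begin{equation}\label{eq:Gammalow}
\Gamma\ge\tfrac12\alpha^{2l}.
\end{equation}

Since $\Gamma\ge0$, smoothness gives $\|\nabla_xF_0\|^2\le2\Lambda\Gamma$. Hence $4\Lambda^2\bar\Psi(x)\le2\|\nabla_xF\|^2+4\Lambda\Gamma$, and \eqref{eq:Gamma} yields
\[
\|\nabla_xF\|^2\gtrsim\ell^{-2}\big(\Gamma+\Lambda\bar\Psi(x)\big).
\]
Let $\hat x$ have $w_i=H+2$ for all $i$ and all other coordinates zero. At $\hat x$, every stage has $t_i=3$, $a\le0$ and $\Pi'=0$. So $\Gamma=\bar\Psi=0$ there. Thus $\hat x$ minimizes $F(\cdot,y)$ for every $y$, and $F-h=\Gamma+\Lambda\bar\Psi(x)$. Its mirror image $\hat y$ maximizes every $F(x,\cdot)$. Therefore $F$ is two-sided PL with moduli $\gtrsim\ell^{-2}$, and $(\hat x,\hat y)$ is a saddle point.

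\emph{The gap.} We have $V(0,0)=F_0(0,\hat y)-F_0(\hat x,0)\lesssim1$. Also $V(x,y)\ge F(x,\hat y)-F^*\ge\Gamma(x,\hat y)$, and $I=S$ at $\hat y$. So \eqref{eq:Gammalow} gives
\begin{equation}\label{eq:hardgap}
V(x,y)\ge\tfrac12\alpha^{2S-2}\quad\text{whenever }w_{S-1}<2.
\end{equation}

\emph{The chain.} Add $iT$ to the labels of stage $i$. On $\mathcal N_k$ with $iT<k\le(i+1)T$, the exit $w_i$ is near zero. Hence all later switches $t_{i+1},\dots,t_S$ vanish, and so do the later stages. By Lemma~\ref{lem:stage}(e), $F$ is a robust chain, in which $w_{S-1}$ has label $ST$.

\emph{An uncoupled instance.} Take $K'=2$ and $N=N'=3$, and freeze $y=\hat y$. This gives
\begin{equation}\label{eq:uncoupled}
F(x,\hat y)=\sum_i\alpha^{2i}\big[(\bar a_i)_+^2-H^2+H^2\chi(t_i)^2\big]+\Lambda\bar\Psi(x),
\end{equation}
where $\bar a_i$ is $\bar a$ in stage $i$. Regard it as a min-max objective that is constant in $y$. It has PL modulus $\gtrsim1$, smoothness $\lesssim K$, zero coupling and initial gap $\lesssim1$, and it satisfies \eqref{eq:hardgap}. In stage $i$, give $p_k$ the label $iK+k$ and all other coordinates the label $(i+1)K$. By the definition of $P$, \eqref{eq:uncoupled} is a robust chain, in which $w_{S-1}$ has label $SK$.

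\subsection{Random rotation}
We use random rotations and a soft projection, as in \cite{woodworth,carmon}, and check that they preserve the PL inequality. Let $n$ be the total number of variables of $F$.

By Lemma~\ref{lem:stage}(e) and the definition of the switches, there is $M_0$ such that the derivative of $F$ in a coordinate of $x$ vanishes when that coordinate exceeds $M_0$. Since $\nabla F_0$ is bounded, we may also assume that the penalty makes this derivative negative when the coordinate is below $-M_0$. Consequently
\begin{equation}\label{eq:radial}
\langle\nabla_xF,x\rangle\ge-M_0\sqrt n\,\|\nabla_xF\|.
\end{equation}
We choose $M_0$ so that the mirror inequality holds as well. Fix $M\ge\max\{1,2M_0\sqrt n,\|\hat x\|,\|\hat y\|,\sup\|\nabla F_0\|\}$.

On $\R^d$, let $\sigma(x)=M\varsigma(\|x\|/M)\,x/\|x\|$. This map is the identity for $\|x\|\le3M$, and it satisfies $\|\sigma\|\le4M$, $\|D\sigma\|\le1$ and $\|D^2\sigma\|\lesssim1/M$. For matrices $U_1,U_2$ with $d$ rows and orthonormal columns, define
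\[
F_U(x,y)=F\big(U_1^\intercal\sigma(x),U_2^\intercal\sigma(y)\big)+10\Lambda(\|x\|-M)_+^2-10\Lambda'(\|y\|-M)_+^2.
\]
At the arguments that occur here, $\|\nabla_xF\|\le9\Lambda M$ and $\|\nabla_yF\|\le9\Lambda'M$. So $F_U$ has block smoothness constants $O(\Lambda)$ and $O(\Lambda')$, and coupling $O(\sqrt{K+K'})$. The points $U_1\hat x$ and $U_2\hat y$ are optimal against every choice of the opponent. The gap of $F_U$ is at least $V(U_1^\intercal\sigma(x),U_2^\intercal\sigma(y))$, with equality at the origin.

We next check the PL inequality in $x$; the one in $y$ is symmetric. If $\|x\|\ge3M$, then $\|\nabla_xF_U\|\ge15\Lambda(\|x\|-M)$, while $F_U-\min_xF_U\lesssim\Lambda(\|x\|-M)^2$. If $\|x\|<3M$, then $\nabla_xF_U=U_1\nabla_xF+\nu x$, where $\nu\|x\|=20\Lambda(\|x\|-M)_+$. Since $\nu>0$ only if $\|x\|>M$, \eqref{eq:radial} gives
\[
\|\nabla_xF_U\|^2\ge\tfrac12\big(\|\nabla_xF\|^2+\nu^2\|x\|^2\big).
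\]
In both cases the PL inequality holds with modulus $\gtrsim\ell^{-2}$. After division by this modulus, $F_U$ has PL moduli $1$ and constants
\begin{equation}\label{eq:constants}
L_1\lesssim\ell^2K+\ell^3N',\qquad L_2\lesssim\ell^2K'+\ell^3N,\qquad c^2\lesssim\ell^4(K+K').
\end{equation}

Consider a method with budget $q<ST$. Fix its seed, and count its output as query $q+1$. Draw $U_1$ and $U_2$ independently and uniformly, and label their columns as the coordinates of $F$. Simulate the method, answering query $k$ from the function obtained from $F_U$ by setting all arguments of $F$ with label above $k$ to zero.

In this simulation, query $k$ depends only on the columns with label below $k$. Given those columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-n$. Its inner product with the image of the query under $\sigma$ has second moment at most $16M^2/(d-n)$. Chebyshev's inequality and a union bound give the following for large $d$, independent of the method. With probability at least $2/3$, the argument of $F$ at query $k$ lies in $\mathcal N_k$ for every $k\le q+1$.

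On this event, Definition~\ref{def:chain} shows that all simulated answers are the true answers, so the true run coincides with the simulation. At the output, $w_{S-1}$ is near zero because its label is $ST\ge q+1$. Thus \eqref{eq:hardgap} applies. Averaging over the seed, there is a fixed pair $U_1,U_2$ for which the output has gap at least $\frac12\alpha^{2S-2}$ with probability at least $2/3$.

Since $V(0,0)\lesssim1$ and $\varepsilon$ is small, we can choose $S\gtrsim\log(1/\varepsilon)$ with $\frac12\alpha^{2S-2}>\varepsilon V(0,0)$. Hence a budget $\gtrsim T\log(1/\varepsilon)$ is necessary. The same argument applied to \eqref{eq:uncoupled}, with the terms in $y$ omitted, shows that a budget $\gtrsim K\log(1/\varepsilon)$ is necessary for that instance.

\subsection{Choice of parameters}
Let $\iota\in(0,1)$ be a small absolute constant. In the uncoupled instance, let $K$ be the largest power of two not exceeding $\iota\kappa_1$. For large $\kappa_1$, the normalized instance satisfies Assumption~\ref{ass} for every admissible $\kappa_2$ and $\rho$. It gives the lower bound $\kappa_1\log(1/\varepsilon)/C$.

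Put $\ell_0=\log\kappa_1$. If $\min\{\kappa_2,\rho^2\}<3\ell_0^4/\iota$, then $\kappa_\rho\lesssim\kappa_1\ell_0^4$, and this bound already proves the theorem. Otherwise, let $K$ and $K'$ be the largest powers of two with
\[
K\le\frac{\iota\min\{\kappa_1,\rho^2\}}{\ell_0^4},\qquad K'\le\frac{\iota\min\{\kappa_2,\rho^2\}}{\ell_0^4},\qquad\text{and let}\qquad N=\Big\lfloor\frac{\iota\kappa_2}{\ell_0^3}\Big\rfloor,\qquad N'=\Big\lfloor\frac{\iota\kappa_1}{\ell_0^3}\Big\rfloor.
\]
Then $K,K'\ge2$, $N,N'\ge3$ and $\ell\le\ell_0$. By \eqref{eq:constants}, the normalized instance satisfies Assumption~\ref{ass} with parameters $\kappa_1,\kappa_2,\rho$. Since $\kappa_1\ge\kappa_2$,
\[
T=\min\{KN,K'N'\}\gtrsim\frac{\kappa_2\min\{\rho^2,\kappa_1\}}{\ell_0^7}.
\]
Taking the harder of the two instances proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
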